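# Blocked Terminal Times and the Complexity of Synchronization for Triple Integrators Under Full Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several jerk-limited axes can arrive together only at a terminal time that is feasible for each of them. Without position constraints, the feasible times of an axis with symmetric jerk bounds are known to have at most two gaps, called blocked intervals. This paper treats the triple integrator with finite, possibly asymmetric bounds on jerk, acceleration, velocity, and position. An explicit number $\delta\in[0,1)$ is attached to each box. The largest number of blocked intervals over all boundary states is proved to be of exact order $\log\log(1/\delta)$ as $\delta\to0$, and infinite for resonant boxes, where $\delta=0$. For rational data, the globally minimal terminal time of one axis can be computed exactly in polynomial time. The same holds for the minimal common terminal time of any number of axes, provided that boundedly many of them are resonant. Without this restriction, synchronization within a deadline is NP-complete.

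## I. Introduction

Jerk-limited planners for multi-axis machines usually treat each axis as a triple integrator and then select a common terminal time. With non-stationary boundary states, an axis that can arrive at time $T$ may be unable to arrive somewhat later. Kröger and Wahl [1] studied such blocked intervals. Berscheid and Kröger [2, Lemma IV.3] gave the bound of two per axis, for symmetric jerk bounds and no position constraints, so that synchronization reduces to sorting. Blocked intervals also matter for one axis, since each of them ends at a local optimum that is not global.

Position constraints have been studied through necessary conditions. Wang et al. [3] described tangencies with them, and [4] excluded chattering at order three. Karamzin et al. [5] computed extremals with a prescribed number of contacts. Wang, Hu, and Jin [6] constructed switching surfaces and a fast single-axis algorithm under full box constraints. They also observed solvers converging to trajectories that satisfy the maximum principle and are far from optimal. These works do not describe the set of feasible terminal times, and the complexity of finding its minimum appears not to have been determined.

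This paper asks what position constraints do to that set. Theorem 1 represents it by trajectories with few arcs, up to whole periods of one periodic motion. Theorem 2 gives the sharp order of the worst-case number of blocked intervals for every finite box. For rational data, Theorem 3 computes the global optimum in polynomial time when boundedly many axes are resonant, and Theorem 4 proves NP-hardness in general. Related hardness results for linear differential equations use oscillating free dynamics [7]. Here the system matrix is nilpotent, and the oscillation is forced by the constraints.

## II. Preliminaries

### A. Problem Formulation

Write the state $(x_1,x_2,x_3)$ of [6] as $\boldsymbol x=(a,v,x)$, where $\dot x=v$, $\dot v=a$, and $\dot a=u$. The *box* is
$$-\alpha\le u\le\beta,\quad -A_-\le a\le A_+,\quad -V_-\le v\le V_+,\quad 0\le x\le D, \tag{1}$$
with all seven parameters finite and positive. The following terms are used.

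- A trajectory is *feasible* if it satisfies (1), and *relaxed* if it satisfies the first three constraints.
- An *arc* is an interval of constant jerk, not necessarily extreme.
- A *monotone piece* is an interval on which $v\ge0$ throughout or $v\le0$ throughout.
- A *rest state* has $a=v=0$. A trajectory can wait there for any length of time.
- A *contact* of *level* $c\ge0$ is a visit to $(c,0,0)$ or $(-c,0,D)$, on the lower or upper *wall*. Contacts correspond to the tangent markers of [3], [6].

Given $\boldsymbol x_0$ and $\boldsymbol x_{\rm f}$, let $\mathcal T\subset[0,\infty)$ be the set of durations of feasible trajectories from $\boldsymbol x_0$ to $\boldsymbol x_{\rm f}$. Let $\mathcal T_K$ be the subset attained with at most $K$ arcs. Both are closed by compactness. A *blocked interval* is a bounded component of $\mathbb R\setminus\mathcal T$.

The reflection $x\mapsto D-x$ exchanges the upper and lower bounds. The reversal $x(t)\mapsto D-x(T-t)$ exchanges only $A_+$ and $A_-$. Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $\mathbb N$ includes $0$.

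### B. Resonance

Put $J=\min(\alpha,\beta)$ and $\mu_\gamma=(3D\gamma^2/2)^{1/3}$ for $\gamma=\alpha,\beta$. Define
$$\mu=\min(\mu_\alpha,\mu_\beta),\qquad M=\max(\mu_\alpha,\mu_\beta),$$
$$m=\min\left\{\mu,\,A_+,\,A_-,\,\sqrt{2\alpha V_+},\,\sqrt{2\beta V_-}\right\},\qquad \delta=1-\frac mM. \tag{2}$$
The box is *resonant* if $\delta=0$. For $0<g\le1$, write
$$\ell(g)=1+\log_3\log_2(2/g).$$

Let $E$ be the even 4-periodic function with $E(t)=t^2/2-t^3/6$ on $[0,2]$. This is the cubic Euler spline, the extremal function of the Landau–Kolmogorov inequality [8]. A box is resonant exactly when $\alpha=\beta$ and the Euler spline, scaled to jerk $\pm J$ and range $[0,D]$, is feasible. The scaled spline has period $P=4\mu/J$.

A contact of level $c\le m$ is an *Euler contact* if $c=M$, and *subcritical* otherwise. Euler contacts exist only in resonant boxes.

### C. Results from Real Algebraic Geometry

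The following published results are used.

- **(R1)** First-order definable sets over the reals are semialgebraic. The members of a fixed semialgebraic family have cylindrical decompositions with a bounded number of cells [9, Chs. 2, 5].
- **(R2)** Let $Q(T,z_1,\dots,z_k)$ have bounded degree and integer coefficients of $L$ bits. Then $\{T:\exists z,\ Q=0\}$ can be computed, as a list of intervals with algebraic endpoints, in time $2^{O(k)}L^{O(1)}$. Sentences with a fixed number of variables are decidable in polynomial time [9, Chs. 10, 14].
- **(R3)** Consider a convex set defined by a first-order formula with a fixed number of free and quantified variables. In polynomial time, one can decide whether it has an integer point, and minimize a coordinate over its integer points [10].

## III. Feasible Terminal Times

Section III-A simplifies trajectories while preserving their duration. Section III-B introduces the walls, and Section III-C counts the blocked intervals.

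### A. Triple Integrator without Position Constraints

Fix a duration $T$, the values of $v$ and $a$ at both ends, and an interval $[\underline v,\bar v]\subset[-V_-,V_+]$. Let $\mathcal V$ be the convex set of velocity profiles of relaxed trajectories with these data and $\underline v\le v\le\bar v$. Its greatest and least elements are the familiar seven-phase profiles [2]. A proof is included for asymmetric bounds.

**Lemma 1.** *If $\mathcal V\neq\emptyset$, it has a pointwise greatest and a pointwise least element, each with at most 7 arcs.*

*Proof.* Define $F$ and $G$ by $F(0)=v(0)$, $G(T)=v(T)$, and
$$\dot F=\min\{a(0)+\beta t,\,A_+\},\qquad \dot G=\max\{a(T)-\beta(T-t),\,-A_-\}.$$
Every $v\in\mathcal V$ satisfies $\dot G\le\dot v\le\dot F$, so $v\le U:=\min(F,\bar v,G)$. The functions $F,G$ are convex and $F-G$ is nondecreasing. Hence $U$ equals $F$, $\bar v$, and $G$ on three consecutive, possibly degenerate, intervals. It has at most five polynomial pieces.

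Let $\hat v$ be the greatest function below $U$ such that $\hat v+\alpha t^2/2$ is convex. Then $v\le\hat v\le U$ for all $v\in\mathcal V$, so $\hat v$ has the prescribed end data. On each component of $\{\hat v<U\}$ one has $\ddot{\hat v}=-\alpha$. Such a component contains a junction of the three intervals, since otherwise $U-\hat v$ would be convex and positive on it and zero at its ends. Thus $\hat v$ has at most 7 arcs.

Where $\hat v=U$, it is touched from above by $F$, $\bar v$, or $G$, so it is differentiable with the same slope. Elsewhere its slope is monotone between such values. Therefore $\hat v\in\mathcal V$. Reflection gives the least element. ∎

*Remark 1.* If $v\in\mathcal V$ equals $U$ except on intervals where $\ddot v=-\alpha$, then $v$ is the greatest element. Indeed, any other element minus $v$ is convex on those intervals and nonpositive at their ends. The reflected test identifies the least element.

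**Lemma 2.** *A relaxed trajectory $x$ can be replaced by a relaxed trajectory $y$ with the same duration and end states, in either of the following ways.*

(a) *If $x$ is monotone, then $y$ is monotone and has at most 13 arcs.*

(b) *In general, $y$ has at most 8 monotone pieces and $\min y\ge\min x$. One may require $\max y\le\max x$ instead.*

*Proof.* (a) Suppose $v\ge0$ and apply Lemma 1 with $[\underline v,\bar v]=[0,V_+]$. Some convex combination of the greatest and least profiles has the same integral as $v$.

(b) Among the relaxed $y\ge x$ with the given duration and end states, choose one that maximizes $\int y$. It exists by compactness. Suppose that $v=\dot y$ has the strict signs $-,+,-,+,-,+,-,+$ at times $t_0<\dots<t_7$. For $j=1,3,4,6$, let $s_j$ maximize $|v|$ on the component of $\{v\ne0\}$ containing $t_j$. Then $\dot v(s_j)=0$ and $s_1<t_2<s_3<s_4<t_5<s_6$.

Let $s$ minimize $v$ on $[s_1,s_3]$, so that $v(s)<0$ and $\dot v(s)=0$. Contract the values of $v$ affinely toward $v(s_1)$ on $[s_1,s]$, and toward $v(s_3)$ on $[s,s_3]$, so that the value at $s$ becomes $0$. This preserves the end data and the bounds. Hence $v$ is not the greatest profile on $[s_1,s_3]$. Likewise, it is not the least profile on $[s_4,s_6]$.

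Move $v$ toward the greatest profile on the first interval and toward the least on the second, by nonzero amounts whose integrals cancel. This raises $y$ and increases $\int y$, a contradiction. So $v$ cannot alternate in sign at nine times, and $y$ has at most 8 monotone pieces. The other version follows by reflection. ∎

### B. Triple Integrator with Full Box Constraints

**Lemma 3.** *The following hold along a feasible trajectory.*

(a) *If two contacts lie on opposite walls, and each is preceded and followed by zeros of $v$, then one of them has level at most $m$.*

(b) *If an Euler contact occurs at time $r$, the trajectory follows the scaled Euler spline on every interval $r+\frac P2[j,j+1]\subset[0,T]$, $j\in\mathbb Z$. All zeros of $v$ lie in $r+\frac P2\mathbb Z$.*

*Proof.* After a lower contact of level $c$ at time $r$,
$$v(r+t)\ge ct-\alpha t^2/2. \tag{3}$$
If $v$ vanishes later, it does so no earlier than $r+2c/\alpha$. Then (3) gives $c^2\le2\alpha V_+$ and $2c^3/(3\alpha^2)\le D$. The same argument backward in time gives $c^2\le2\beta V_-$ and $c\le\mu_\beta$. Upper contacts satisfy the same four bounds. Lower levels are at most $A_+$ and upper levels at most $A_-$, which proves (a).

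At a lower Euler contact, the right side of (3) is positive on $(0,P/2)$ and has integral $D$ there. So $v$ has no zero during that interval, and equality holds in (3) if $r+P/2\le T$. Symmetry and induction prove (b). ∎

Define the time scale
$$\tau=\max\left\{(D/J)^{1/3},\ (D/\min A_\pm)^{1/2},\ D/\min V_\pm\right\}.$$
A passage of duration $t$ from a lower to an upper contact satisfies
$$D\le\min\{\alpha t^3/12,\ A_\pm t^2/2,\ V_+t\}.$$
A downward passage satisfies the same inequality with $\beta$ and $V_-$. Hence a round trip between the walls lasts at least $\tau$.

On the other hand, any two rest states in the box are joined in time $4\tau$. Use the jerks $\gamma,-\gamma,\gamma$ for times $\tau,2\tau,\tau$, where $2\gamma\tau^3$ is the required displacement.

**Lemma 4.** *From a subcritical contact of level $c$ with $1-c/M\ge g>0$, a rest state can be reached feasibly by at most $\ell(g)+2$ monotone pieces. Each has at most two arcs and lasts at most $4\tau$.*

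*Proof.* Assume that $c>0$ and that the contact is on the lower wall. For $c'\in[0,c]$, put
$$p^2=\frac{\alpha c'^2+\beta c^2}{\alpha+\beta},\qquad w=\frac{c^2-c'^2}{2(\alpha+\beta)}.$$
Apply $u=-\alpha$ until $(a,v)=(-p,w)$, and then $u=\beta$ until $(a,v)=(-c',0)$. This piece is monotone, and it is relaxed because $c\le m$. It lasts at most $3\mu/J\le4\tau$.

An arc on which $v$ falls from $w$ to $0$ while $a$ goes from $-p$ to $-s$ covers the distance $\frac23w^2f(s)$, where $f(s)=(p+2s)/(p+s)^2$. Note that
$$|f'|\le\frac8{27p^2},\qquad p^2\ge\frac{\beta c^2}{\alpha+\beta},\qquad w\le\frac{c(c-c')}{\alpha+\beta}.$$
Comparison with the single arc $c'=c$ shows that the displacement is
$$d(c')=\frac{2c^3}{3\alpha^2}+\frac23w^2\big(f(c')-f(c)\big)\le D\left[\frac{c^3}{\mu_\alpha^3}+\frac{(c-c')^3}{\mu^3}\right]. \tag{4}$$

If $d(0)\le D$, take $c'=0$ and stop. Otherwise, since $d(c)\le D$, choose $c'$ with $d(c')=D$ and repeat from the opposite wall. In this case (4) gives
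$$\varepsilon'\ge\varepsilon+(1-c/\mu_\alpha)^{1/3},\qquad \varepsilon=1-c/\mu,\quad\varepsilon'=1-c'/\mu.$$
For downward pieces, $\mu_\beta$ replaces $\mu_\alpha$.

One of $\mu_\alpha,\mu_\beta$ equals $M$, so $\varepsilon\ge g^{1/3}$ after two crossings. Every crossing satisfies $\varepsilon'\ge\varepsilon+\varepsilon^{1/3}$. With $j=\lfloor\ell(g)\rfloor$, it follows that $\varepsilon\ge g^{3^{-j}}\ge1/2$ after $j+1$ crossings. One more crossing would give $\varepsilon'>1$, which is impossible. ∎

A margin $g$ is now attached to each instance. Consider the feasible trajectories with at most 1000 arcs from $\boldsymbol x_0$ to a subcritical contact. Let $T_0$ be the infimum of their durations. Let $g_0$ be the supremum of $1-c/M$, with $c$ the final level, over those of duration less than $T_0+\tau$. If there are no such trajectories, put $g_0=1$. Define $T_1,g_1$ likewise for trajectories from a subcritical contact to $\boldsymbol x_{\rm f}$, and set
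$$g=\tfrac12\min(g_0,g_1). \tag{5}$$
Then $g>0$ for every instance, and $g\ge\delta/2$.

**Lemma 5.** *Let a feasible trajectory from $\boldsymbol x_0$ to $\boldsymbol x_{\rm f}$ of duration $T$ have contacts $r_1<\dots<r_B$ on alternating walls, where $B\ge70\,\ell(g)$. Suppose it has at most 1000 arcs before $r_3$, at most 1000 arcs after $r_{B-2}$, and no Euler contact. Then every $T'\ge T$ is feasible with $O(\ell(g))$ arcs.*

*Proof.* By Lemma 3(a), one of $r_2,r_3$ is subcritical, and so is one of $r_{B-2},r_{B-1}$. Counting round trips gives
$$T\ge T_0+T_1+\lfloor(B-5)/2\rfloor\tau\ge T_0+T_1+32\,\ell(g)\tau.$$

By (5), a subcritical contact with $1-c/M\ge g$ can be reached from $\boldsymbol x_0$ in time less than $T_0+\tau$. Continue to rest by Lemma 4. Do the same backward from $\boldsymbol x_{\rm f}$, and join the two rest states. The result has $O(\ell(g))$ arcs, and its duration is at most
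$$T_0+T_1+(8\ell(g)+22)\tau\le T.$$
Waiting at rest gives every $T'\ge T$. ∎

Let $\mathcal E$ be the set of durations of feasible trajectories from $\boldsymbol x_0$ to $\boldsymbol x_{\rm f}$ with at most 1000 arcs and an Euler contact. It is closed, and it is empty unless the box is resonant.

**Theorem 1.** *For every box (1), all boundary states, and every $K\ge C\ell(g)$,*
$$\mathcal T=\mathcal T_K\cup(\mathcal E+P\mathbb N). \tag{6}$$

*Proof.* Whole periods can be inserted at an Euler contact, so the right side is contained in $\mathcal T$.

Let $T\in\mathcal T$. Divide a feasible trajectory into intervals shorter than $D/(2\max V_\pm)$. On each of them, one wall is out of reach of every relaxed trajectory with the same initial state. Applying the version of Lemma 2(b) that protects the other wall gives a feasible trajectory with finitely many monotone pieces.

Choose a feasible $x$ of duration $T$ with the least number $n$ of monotone pieces. By Lemma 2(a), each piece may be assumed to have at most 13 arcs. If $B=\lfloor n/9\rfloor<70\,\ell(g)$, then $T\in\mathcal T_K$. Otherwise, group the pieces into $B$ blocks of nine, with the remainder added to the last block.

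On an odd-numbered block, Lemma 2 gives a replacement $y\ge0$ with at most 8 monotone pieces and 104 arcs. By the minimality of $n$, it exceeds $D$ somewhere. Take the largest $\xi\in[0,1)$ with $(1-\xi)x+\xi y\le D$. This combination is feasible. For every slightly larger $\xi$, the combination has an interior maximum above $D$, at which its velocity vanishes. Passing to the limit gives an upper contact in the block. On even-numbered blocks, obtain a lower contact in the same way.

The modified blocks form a feasible trajectory of duration $T$ with $B$ alternating contacts. Each block has at most 325 arcs. If there is no Euler contact, Lemma 5 gives $T\in\mathcal T_K$. Otherwise, by Lemma 3(b), the trajectory is the Euler spline between the first and last of these contacts. Deleting whole periods leaves fewer than 1000 arcs, so $T\in\mathcal E+P\mathbb N$. ∎

### C. Number of Blocked Intervals

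A *swing* is a part of a relaxed trajectory between consecutive simple zeros of $v$. Consider upward swings with end accelerations $c>0$ and $-c'<0$, and call $c,c'$ their levels. Necessarily
$$c\le A_+,\qquad c'\le A_-,\qquad W_0:=\max(c,c')^2/(2\alpha)\le V_+. \tag{7}$$

For $W\in[W_0,V_+]$, the *fast swing* with peak speed $W$ rises and falls according to
$$a^2=\min\{c^2+2\beta v,\ A_+^2,\ 2\alpha(W-v)\},\qquad a^2=\min\{c'^2+2\beta v,\ A_-^2,\ 2\alpha(W-v)\}, \tag{8}$$
respectively. At $W=V_+$, the family is continued by inserting a cruise of increasing length.

If the rise lasts $t_1$, its acceleration is $\min\{c+\beta t,A_+,\alpha(t_1-t)\}$, and the fall is analogous. So duration and displacement increase continuously and strictly along the family, from initial values $t_{\min}$ and $\Delta(c,c')$ to infinity. For $d\ge\Delta(c,c')$, let $t^*(c,c',d)$ be the duration of the fast swing with displacement $d$. It is continuous in all arguments.

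By Remark 1, each fast swing is the greatest profile of its duration. An arbitrary swing with peak $W$ has $W\ge W_0$, and it satisfies the two relations (8) with "$\le$" where $a>0$ and $a<0$, respectively. It therefore lasts at least $t_{\min}$ and covers at least $\Delta(c,c')$.

Let $R$ be the set of pairs satisfying (7) and $\Delta(c,c')\le D$. By (8), $\Delta$ is nonincreasing in its smaller argument and increasing in its larger argument, and $\Delta(c,c)=2c^3/(3\alpha^2)$. Writing $\vee,\wedge$ for coordinatewise maximum and minimum, it follows that
$$\boldsymbol c,\boldsymbol e\in R,\ s>0\quad\Longrightarrow\quad \boldsymbol c\vee\boldsymbol e\in R,\quad \boldsymbol e\wedge s\in R. \tag{9}$$
All of this, and the next lemma, applies to downward swings by reflection.

**Lemma 6.** *Suppose a swing has levels $c,c'$, displacement $d$, and duration $t$. Then its end states are joined by monotone relaxed trajectories of every duration in $[t^*(c,c',d),t]$, or of every duration in $[t,\infty)$.*

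*Proof.* By reversal, assume $c\le c'$. For $s\ge0$, construct the following profile.

1. Apply $u=-\alpha$ until time $s$, holding $a=-A_-$ if that value is reached.
2. Apply $u=\beta$, holding $a=A_+$ if reached, until $a=\sqrt{2\alpha(W_0-v)}$.
3. Apply $u=-\alpha$ until $v=0$.

At $s=0$ this is the first fast swing. Increase $s$ until the profile has an interior zero, and then continue the family by inserting a pause there. The duration runs through $[t_{\min},\infty)$. By Remark 1, each member is the least nonnegative profile of its duration. Denote its displacement, as a function of duration, by $d^-$.

For $s\le c/\alpha$, the acceleration at each speed of the rise is nonincreasing in $s$. So duration and displacement are nondecreasing.

For $s\ge c/\alpha$, the speed has peaks $c^2/(2\alpha)$ and $W_0$, separated by a minimum $w$ that decreases to $0$. Only the two transitions between these peaks and $w$ vary, and both become longer. Consider such a transition between speeds $W$ and $W-z$. Let its largest $|a|$ be $p$, held for a time $h$, where $h=0$ unless $p$ is at its bound. Its displacement $S$ is determined by
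$$z=\frac{p^2}{2\alpha}+\frac{p^2}{2\beta}+ph,$$
$$S=W\Big(\frac p\alpha+\frac p\beta+h\Big)-\frac{p^3}{6\alpha^2}-\frac{p^2h}{2\alpha}-\frac{ph^2}2-\frac{zp}\beta+\frac{p^3}{6\beta^2}.$$
Whether $p$ or $h$ is the quantity that varies,
$$\frac{dS}{dz}=\frac Wp-\frac p{2\alpha}-\frac p\beta-h.$$
This decreases with $z$, so the total displacement is concave in $w$. During the pause it is constant. Altogether, $d^-$ is first nondecreasing and then nonincreasing.

Since $d^-(t)\le d$, it follows that $d^-\le d$ on $[t_{\min},t]$ or on $[t,\infty)$. The greatest profile covers at least $d$ exactly for durations at least $t^*$, and in particular $t\ge t^*$. Convex combinations of the greatest and least profiles finish the proof. ∎

**Theorem 2.** *For a box (1), let $b$ be the supremum of the number of blocked intervals over all boundary states. If $\delta>0$, then*
$$\ell(\delta)-C\le b\le C\,\ell(\delta).$$
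*If $\delta=0$, some boundary states give infinitely many blocked intervals.*

*Proof. Step 1: reduction to fast swings.* Let $\delta>0$. For the upper bound, it suffices to count the bounded components $Z$ of $\mathcal T$. A trajectory with duration in $Z$ has no rest state, since it could otherwise wait. Its velocity therefore has finitely many zeros $r_1<\dots<r_n$, all simple. If $n\le3$, then $Z$ meets $\mathcal T_{52}$ by Lemma 2(a). By (R1), this accounts for $O(1)$ components.

Let $n\ge4$. Since $Z$ is bounded, the second alternative of Lemma 6 cannot occur. The swings can thus be replaced by fast swings, one at a time, without the total duration leaving $Z$.

Next, move the positions $x(r_2),\dots,x(r_{n-1})$ continuously outward to the walls, keeping all levels fixed. All swing displacements increase, so the fast swings continue to exist and remain feasible. The duration varies continuously and stays in $Z$.

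After Lemma 2(a) is applied to the first and last pieces, the trajectory consists of:

- a *head* of at most 20 arcs, from $\boldsymbol x_0$ to a contact;
- $n-3$ fast swings from wall to wall;
- a *tail* of at most 20 arcs, from a contact to $\boldsymbol x_{\rm f}$.

Lemma 5 and the boundedness of $Z$ give $n-2<70\,\ell(g)=O(\ell(\delta))$.

*Step 2: counting.* Fix $n$ and the wall on which the head ends. It remains to show that the durations of all feasible trajectories of this form make up $O(1)$ intervals, since each such interval lies in one component of $\mathcal T$.

By (R1), the pairs (level, duration) of possible heads form $O(1)$ cells. Each cell is a graph or a band over an interval of levels, possibly a single point. The same holds for tails. Fix one cell of each kind, with base intervals $I$ and $I'$.

Let $\Gamma$ be the set of sequences $(c_2,\dots,c_{n-1})$ with $c_2\in I$, $c_{n-1}\in I'$, and each consecutive pair in $R$ or its downward analogue. Let $\boldsymbol c,\boldsymbol e\in\Gamma$. By (9), the path $s\mapsto\boldsymbol c\vee(\boldsymbol e\wedge s)$ satisfies the pair conditions. Each of its coordinates lies between those of $\boldsymbol c$ and $\boldsymbol e$, so it stays in $\Gamma$. It joins $\boldsymbol c$ to $\boldsymbol c\vee\boldsymbol e$, and by symmetry $\Gamma$ is connected.

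Adjoining the durations of the head and tail multiplies $\Gamma$, up to homeomorphism, by at most two intervals. The total duration is continuous on this connected set, so its image is an interval. This proves the upper bound.

*Step 3: lower bound.* If $\delta=0$, let $\boldsymbol x_0=\boldsymbol x_{\rm f}$ be an Euler contact. Then $\mathcal T=P\mathbb N$ by Lemma 3(b).

Otherwise one may assume $0<\delta\le1/2$. Rescale time and length so that $J=m=1$. By (2),
$$\tfrac23\le D\le\tfrac23+O(\delta),\qquad J':=\max(\alpha,\beta)=1+O(\delta),$$
and $E/J'$ is feasible. With $\boldsymbol x_0=\boldsymbol x_{\rm f}=(1/J',0,0)$, every multiple of 4 belongs to $\mathcal T$.

For a feasible $x$ with these boundary states, let $q_k$ be $\delta$ plus the maximum norm of the state of $x-E$ at time $2k$. Suppose that $k$ is even, $2k+2\le T$, and $q_k\le1$. Put $\psi(s)=u(2k+s)+J'\in[0,2J']$. Taylor's formula and $x(2k+2)\le D$ give
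$$\int_0^2(2-s)^2\psi\,ds=O(q_k).$$
Splitting the integral at $2-q_k^{1/3}$ gives $\int_0^2\psi=O(q_k^{1/3})$. The jerk of $x-E$ on this interval is $\psi-O(\delta)$, so $q_{k+1}\le Cq_k^{1/3}$. For odd $k$, the lower wall gives the same estimate.

Since $q_0\le C\delta$, induction yields $q_k\le C^{3/2}\delta^{3^{-k}}<1/3$ for $k\le k_*$, where $k_*\ge\ell(\delta)-O(1)$. The same estimate applies to $x(T-t)$.

If $T=4j+2$ with $1\le j<k_*$, then $x(2j)$ is at distance less than $1/3$ from both $E(2j)$ and $E(2j+2)$. These values differ by $2/3$, a contradiction. Hence each of the intervals $(4j,4j+4)$ contains a blocked interval. ∎

*Remark 2.* Arbitrarily many blocked intervals occur on open sets of instances. Shrink $E/J'$ by the factor $1-\delta$ and center it between the walls. Step 3 still applies, and this trajectory satisfies every constraint strictly. For finitely many $j\ge1$, feasibility of $4j$ survives small changes of the data by controllability, and infeasibility of $4j+2$ survives by compactness.

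## IV. Synchronization of Several Axes

Consider $N$ decoupled axes, each with its own rational box and rational boundary states. Let $L$ be the total bit length. The task is to minimize $T$ over $\bigcap_i\mathcal T^{(i)}$. The *deadline problem* asks whether this intersection contains some $T\le\bar T$, where the rational $\bar T$ is given in binary. Algebraic numbers are represented by integer polynomials and isolating intervals.

### A. Algorithm

**Algorithm 1: Minimal common terminal time**

1. Set $K=\lceil C\log(L+2)\rceil$, with $C$ sufficiently large.
2. For each axis, compute $\mathcal T_K$ and $\mathcal E$ as lists of intervals.
3. Intersect the lists of the non-resonant axes. If there are none, use $[0,\infty)$.
4. For each resulting interval $I_0$, and each choice of one listed interval $I_i$ per resonant axis, find the least point of $I_0\cap\bigcap_i(I_i+k_iP_i)$ over $k_i\in\mathbb N$. Require $k_i=0$ if $I_i$ comes from $\mathcal T_K$.
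5. Return the least point found, or report infeasibility.

**Theorem 3.** *Fix $r$. For rational instances with at most $r$ resonant axes, Algorithm 1 computes the minimal common terminal time exactly, or detects infeasibility, in time polynomial in $L$. For unrestricted rational instances, the deadline problem is in NP.*

*Proof.* The margin (5) is defined from the data by one fixed first-order formula. After quantifier elimination, $g$ is a root of a nonzero polynomial of bounded degree with integer coefficients of $O(L)$ bits. Otherwise the formula would also hold at nearby values of $g$. Since $g>0$, Cauchy's root bound gives $g\ge2^{-O(L)}$. Thus $\ell(g)=O(\log(L+2))$, and Theorem 1 proves correctness.

To describe $\mathcal T_K$, introduce a state, a jerk, and a duration for each arc. Feasibility of one arc is a fixed semialgebraic condition on these variables and the box. With $O(1)$ further existential variables, it becomes one polynomial equation of bounded degree. Sum the squares of these equations and of the matching conditions. This gives one equation of bounded degree in $O(K)$ variables. By (R2), Line 2 takes time $2^{O(K)}L^{O(1)}=L^{O(1)}$. The set $\mathcal E$ is treated in the same way, with $O(1)$ variables.

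For fixed $r$, Line 4 has polynomially many choices. For each choice, the real vectors $\boldsymbol k\ge0$ giving a nonempty intersection form a convex set. It is defined with boundedly many variables, one being quantified for each algebraic constant. By (R3), each $k_i$ can be minimized over its integer points.

These minima are attained simultaneously. Indeed, if $T\le T'$ are common times for $\boldsymbol k$ and $\boldsymbol k'$, then $T$ is a common time for $\boldsymbol k\wedge\boldsymbol k'$. The least common time is the largest left endpoint at the least $\boldsymbol k$.

For the deadline problem, a certificate names one listed interval and one integer $k_i$ per axis. For a periodic choice, $k_i\le\bar T/P_i$ has polynomial length. Finitely many intervals, including $[0,\bar T]$, have a common point if and only if they meet pairwise. Each pair is checked in polynomial time by (R2). ∎

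*Remark 3.* Theorem 3 covers every single-axis instance with rational data. It also covers any number of axes with asymmetric jerk bounds, because such boxes are never resonant. The doubly logarithmic bound in Theorem 1 is what makes the factor $2^{O(K)}$ polynomial.

### B. Hardness for Resonant Axes

Take $\alpha=\beta=1$, $D=p^3/12$, and sufficiently large velocity and acceleration bounds. By Lemma 3(b), the feasible times from the lower to the upper Euler contact are the odd multiples of $p$. Four axes with $p=3,5,7,11$ can each arrive by time 11, but they first arrive together at time 1155.

Hardness uses periodic windows of positive length. Let $\|\cdot\|$ denote the distance to the nearest integer.

**Lemma 7.** *For rational $\omega>0$ and rational $\theta\in[0,1/40]$, there is a resonant axis $G(\omega,\theta)$ with rational data and $|u|\le1$ such that*
$$T\in\mathcal T\ \Longrightarrow\ \|\omega T-\theta\|<0.0175,$$
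$$\|\omega T-\theta\|\le0.015,\ \ \omega T\ge1\ \Longrightarrow\ T\in\mathcal T.$$

*Proof.* Start with $\alpha=\beta=1$, $A_\pm=3$, $V_\pm=4$, $D=2/3$, and
$$\boldsymbol x_0=(1,0,0),\qquad \boldsymbol x_{\rm f}=(1,1,1/2).$$
Write $T=2j+s$ with $0\le s<2$. By Lemma 3(b), a feasible trajectory follows $E$ until time $2j$. If $j$ is odd, then $v\le0$ afterward and the target is missed.

Let $j$ be even. Reaching the target requires $s>0$. During the remaining time, every control with $|u|\le1$ gives $0\le v\le4$ and $|a|\le3$. So all constraints hold whenever the target is reached. Measure $t$ from $2j$, and put $\sigma=s/2-t$ and $e=1-s$. The terminal conditions become
$$\int_0^su\,dt=0,\qquad\int_0^s\sigma u\,dt=e,\qquad\int_0^s\sigma^2u\,dt=e. \tag{10}$$

The first two conditions can be met if and only if $|e|\le s^2/4$. Subject to them, the third integral is largest when $u=-1$ for $|\sigma+e/s|<s/4$ and $u=1$ elsewhere, because this control is the sign of a monic quadratic in $\sigma$. The largest value is $s^3/16-e^2/s$, and by symmetry the smallest is its negative. Hence (10) is solvable exactly when
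$$16|e|(s+|e|)\le s^4.$$

For $s\le1$ this reads $16(1-s)\le s^4$. For $s\ge1$ it reads $16(s-1)(2s-1)\le s^4$. The left side minus the right side decreases on $[0,1]$ and increases on $[1,2]$. Evaluation at four points gives
$$\mathcal T=[s_-,s_+]+4\mathbb N,\qquad 0.94<s_-<0.95,\quad 1.07<s_+<1.08.$$

Now replace $\boldsymbol x_0$ by the state of $E$ at time $\varphi=1.01-4\theta$. Prefixing $E|_{[0,\varphi]}$ shows that every feasible time lies in $[s_-,s_+]-\varphi+4\mathbb N$. Every element $T\ge4$ of this set is feasible, since the corresponding original trajectory follows $E$ on $[0,4]$. Finally, rescale the box and the states by $x(t)\mapsto\lambda^3x(t/\lambda)$, where $\lambda=1/(4\omega)$. ∎

Encoding truth values by residues modulo primes is a classical device [11], which was applied to simultaneous Diophantine approximation in [12]. Lemma 7 makes it available here.

**Theorem 4.** *The deadline problem is NP-complete. Deciding whether any common terminal time exists is strongly NP-hard. Both statements hold even if every axis has the jerk bound $|u|\le1$.*

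*Proof.* Reduce from positive one-in-three satisfiability, which is NP-complete [13]. An instance lists triples of Boolean variables among $b_1,\dots,b_n$, and requires exactly one true variable in each triple. Let $p_1,\dots,p_n$ be the first $n$ primes above 2000. Use the axes
$$G\Big(\frac{40}{p_i},0\Big),\qquad G\Big(\frac1{p_i},\frac1{80}\Big),\qquad G\Big(\frac1{p_i}+\frac1{p_j}+\frac1{p_k},\frac1{40}\Big),$$
the first two for each variable and the third for each triple. All numerators and denominators in the data are bounded by a polynomial in $n$.

Suppose $T$ is a common terminal time. The first axis gives $40T/p_i=\nu_i+\rho_i$, with $\nu_i\in\mathbb Z$ and $|\rho_i|<0.0175$. The second puts $\nu_i+\rho_i-1/2$ within $0.7$ of $40\mathbb Z$. Hence $\nu_i\equiv b_i\pmod{40}$ for some $b_i\in\{0,1\}$. The third puts the integer $\nu_i+\nu_j+\nu_k-1$ within $0.7+3\cdot0.0175<1$ of $40\mathbb Z$. Therefore $b_i+b_j+b_k=1$.

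Conversely, let $(b_i)$ be a solution and put $\Pi=\prod_ip_i$. By the Chinese remainder theorem, some integer $T\in[\Pi,2\Pi)$ is congruent modulo each $p_i$ to the integer nearest $b_ip_i/40$. Then $\|T/p_i-b_i/40\|\le1/4000$. For the three kinds of axes, $\|\omega T-\theta\|$ is at most $0.01$, $0.01275$, and $0.00075$, respectively. Also $\omega T\ge1$, so Lemma 7 shows that $T$ is feasible for all axes.

This proves strong NP-hardness. The deadline $\bar T=2\Pi$ has polynomial bit length, and membership in NP follows from Theorem 3. ∎

## V. Conclusion and Contribution

For the triple integrator in a finite box, the worst-case number of blocked intervals has order $\log\log(1/\delta)$ as $\delta\to0$, and it is infinite exactly for resonant boxes. The same resonance governs the complexity of synchronization. For rational data, the global optimum is computable exactly in polynomial time with boundedly many resonant axes, while the unrestricted deadline problem is NP-complete.

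The hard instances are exactly resonant and hence not generic, whereas large numbers of blocked intervals persist under perturbation. Algorithm 1 establishes a complexity bound and is not proposed as a real-time planner. The best leading constant in Theorem 2 is not determined here.
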